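\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\tT}{\mathrm T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\Crit}{\textup{\textsc{Critical}}}
\newcommand{\Desc}{\textup{\textsc{Descent}}}
\newcommand{\Iter}{\textup{\textsc{Iter}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Complexity of Critical Points in the Rotational Invariant $L_1$-Norm PCA}
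\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rotational invariant $L_1$-norm PCA fits a $K$-dimensional subspace to points in $\RR^d$ by minimizing the sum of their distances to it. Global minimization is NP-hard, so convergence results for general data aim at critical points. We study how hard it is to compute an $\varepsilon$-critical point when $d$ is part of the input and $\varepsilon$ is given in binary. For lines ($K=1$), the answer depends on the parity of the ambient dimension: the problem is PLS-complete for even $d$ and CLS-complete for odd $d$. Hardness holds for data whose $\varepsilon$-critical lines are all far from the anchor points, where the objective is not differentiable. For every fixed $K$, the problem belongs to CLS if $K(d-K)$ is even. If the objective value must also exceed that of a given starting subspace by at most $\varepsilon$, then the problem is PLS-complete for every fixed $K$ and either parity of $d$.
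\end{abstract}

%----------------------------------------------
\section{Introduction}
%----------------------------------------------
Principal component analysis (PCA) fits a subspace to data $y_1,\ldots,y_N\in\RR^d$ by least squares, so that a few outliers can dominate the result. A classical remedy is to omit the squares and minimize
\begin{equation}\label{eq:E}
E(P):=\sum_{i=1}^N\|P^\perp y_i\|,\qquad P^\perp:=I_d-P,
\end{equation}
over the Grassmannian $G_{d,K}$ of orthogonal projections of rank $K$, where $1\le K<d$. This is the rotational invariant $L_1$-norm PCA of Ding et al.~\cite{Ding}. The function $E$ is smooth except at \emph{anchor points}, i.e., at subspaces containing a data point.

Clarkson and Woodruff \cite{CW} showed that it is NP-hard to minimize $E$ within a factor $1+1/\mathrm{poly}(d)$ if $K$ is part of the input. Under conditions on inliers and outliers, an underlying subspace can still be recovered by gradient descent \cite{MZL} or by reweighted least squares \cite{LLMZ}, even at a linear rate. Without such conditions, the available guarantees concern critical points, see, e.g., \cite{LM} and, for $K=1$, \cite{NNSSb}. In particular, Neumayer, Nimmer, Setzer and Steidl \cite{NNSS} identified the iteration of Ding et al.\ with a descent method on $G_{d,K}$. They proved that it converges to a critical point if all iterates and at least one accumulation point are non-anchor points. Their argument gives no bound on the running time.

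In this paper, we ask whether \emph{any} algorithm can reach an $\varepsilon$-critical point in time polynomial in the size of the data and in $\log(1/\varepsilon)$. Since a solution always exists, the relevant complexity classes are those of total search problems. These are PLS for local search \cite{JPY}, PPAD for fixed point and degree arguments \cite{Pap}, and CLS for continuous local search \cite{DP}, which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. We prove the following, with $d$ part of the input and $\varepsilon$ in binary.
\begin{itemize}
\item[i)] For $K=1$, computing an $\varepsilon$-critical point is \emph{PLS-complete in even dimensions} and \emph{CLS-complete in odd dimensions} (Theorem~\ref{thm:main}). In the hard instances, every $\varepsilon$-critical line forms an angle of at least $60^\circ$ with every data point. Thus the difficulty is not caused by anchor points.
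\item[ii)] For every fixed $K$, the problem belongs to PLS, and to CLS if $K(d-K)$ is even (Lemmas~\ref{lem:pls} and~\ref{lem:ppad}).
\item[iii)] A descent method returns a point which is no worse than its start. With this additional requirement, the problem is PLS-complete for every fixed $K$ and either parity of $d$ (Theorem~\ref{thm:descent}).
\end{itemize}
Hence the answer to the above question is negative unless all of PLS can be solved in polynomial time. Moreover, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, finding a critical line is strictly harder in even dimensions than in odd ones. The reason is topological. If $K(d-K)$ is even, then $G_{d,K}$ has nonzero Euler characteristic, so that every continuous vector field has a zero. Otherwise this argument is not available, and i) shows that for lines nothing in PPAD can replace it unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.

The closest earlier results concern more general objective functions. Computing a KKT point in a box is CLS-complete for functions given by circuits \cite{FGHS}, for polynomials of degree five \cite{BR} and for quadratic polynomials \cite{FGHS2}. From the last two papers we take the idea of simulating gates by penalty terms. Hollender and Zampetakis \cite{HZ} proved that finding stationary points of bounded functions on $\RR^2$, given by circuits, is PLS-complete. Our Lemma~\ref{lem:cylinder} is a version of their result for the cylinder, with a different construction. Goldberg and Hollender \cite{GH} placed the hairy ball theorem in PPAD by means of path following from several sources, and Lemma~\ref{lem:ppad} adapts their approach.

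Two obstacles separate these results from ours. The function \eqref{eq:E} contains no circuit and no negative coefficient. Further, the Grassmannian has no boundary, so that all critical points, including maxima and saddle points, have to encode a solution.

Section~\ref{sec:prelim} defines the search problems, and Section~\ref{sec:member} proves the membership results. In Section~\ref{sec:poly}, we construct polynomials all of whose critical points are hard to find. These are realized by data points in Section~\ref{sec:data}. Section~\ref{sec:descent} treats descent methods for general $K$.

%----------------------------------------------
\section{Preliminaries on Critical Points and Search Problems}\label{sec:prelim}
%----------------------------------------------
We regard $G_{d,K}$ as a submanifold of the symmetric matrices with the Frobenius norm and write $r_i:=P^\perp y_i$. For $K=1$, we identify a unit vector $a$ with $P=aa^\tT$.

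\begin{definition}
A point $P\in G_{d,K}$ is \emph{$\varepsilon$-critical} if there are $z_i\in\RR^d$ with $\|z_i\|\le1$ such that
\begin{equation}\label{eq:crit}
\|r_i\|-\langle z_i,r_i\rangle\le\varepsilon\quad(i=1,\ldots,N),\qquad
\Bigl\|P^\perp\sum_{i=1}^N z_iy_i^\tT P\Bigr\|\le\varepsilon .
\end{equation}
\end{definition}

For $\varepsilon=0$ and a non-anchor point, this says that the Riemannian gradient vanishes. At an anchor point it says that all one-sided directional derivatives are nonnegative, by the formula in \cite[Sect.~6]{NNSS}. We use two immediate properties.
\begin{itemize}
\item[P1)] If $r_i\ne0$, then $\bigl\|z_i-r_i/\|r_i\|\bigr\|^2\le2\varepsilon/\|r_i\|$.
\item[P2)] If $P$ and the $y_i$ are moved by at most $\delta\le1$, then \eqref{eq:crit} remains true with $\varepsilon$ increased by $O(\delta(N+\sum_i\|y_i\|))$.
\end{itemize}
By P2), our hardness results also apply to approximating an exact critical point in distance.

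Fix $K$. The problem $\Crit_K$ asks, for rational $y_1,\ldots,y_N\in\RR^d$ and $\varepsilon>0$, for a rational $\varepsilon$-critical $P\in G_{d,K}$. In $\Desc_K$, we are also given a rational $P_0\in G_{d,K}$ and require $E(P)\le E(P_0)+\varepsilon$. All numbers are written in binary. A problem belongs to a class if it reduces in polynomial time to a problem of that class. We rely on the following known results.

\begin{theorem}\label{thm:known}
\begin{itemize}
\item[i)] The problem \Iter\ is PLS-complete, see \cite{FGHS}: given a Boolean circuit for $S\colon\{1,\ldots,M\}\to\{1,\ldots,M\}$ with $S(1)>1$, find $v$ with $S(v)>v$ and $S(S(v))\le S(v)$.
\item[ii)] It holds $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and the following problem \textup{KKT} is CLS-hard \cite{FGHS}. We are given $\epsilon,L>0$ and circuits which evaluate $f\in C^1([0,1]^2)$ and $\nabla f$ in polynomial time, where $f$ and $\nabla f$ are promised to be $L$-Lipschitz. Find $\xi\in[0,1]^2$ with $\partial_if(\xi)\le\epsilon$ whenever $\xi_i>0$, and $\partial_if(\xi)\ge-\epsilon$ whenever $\xi_i<1$.
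\item[iii)] The following problem belongs to PPAD \cite{GH}. We are given successor and predecessor circuits of a directed graph with in- and outdegrees at most one, and a nonempty explicit list of sources. Find a sink or a source outside the list.
\end{itemize}
\end{theorem}

Let $n$ be the length of the instance being reduced. We call a positive number \emph{moderate} if it lies between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. Whenever a parameter is chosen small or large enough, it is a moderate rational number computed in polynomial time. Each proof makes only a bounded number of such successive choices. A point \emph{reveals a solution} if a solution of the instance can be computed in polynomial time from any approximation of the point within a fixed moderate error.

%----------------------------------------------
\section{Membership Analysis}\label{sec:member}
%----------------------------------------------
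Set $\mu:=\varepsilon/(4N)$ and
\[
E_\mu(P):=\sum_{i=1}^N\sqrt{\|r_i\|^2+\mu^2},\qquad z_i:=\frac{r_i}{\sqrt{\|r_i\|^2+\mu^2}} .
\]
Then $E\le E_\mu\le E+\varepsilon/4$ and $\|r_i\|-\langle z_i,r_i\rangle\le\mu$. The Riemannian gradient is $\grad E_\mu(P)=-\frac12(Z+Z^\tT)$, where $Z$ is the matrix in \eqref{eq:crit}. Thus it suffices to find $P$ with $\|\grad E_\mu(P)\|\le\varepsilon/4$. By P2), we may then round a basis of its range to obtain a rational solution.

Let $U$ be the set of symmetric matrices at distance less than $1/4$ from $G_{d,K}$. The nearest point $\Pi(X)\in G_{d,K}$ to $X\in U$ is the spectral projection for the eigenvalues above $1/2$. The map $\Pi$ is smooth, and it can be computed with quadratic convergence by iterating $X\mapsto3X^2-2X^3$. The first two derivatives of $E_\mu\circ\Pi$ are bounded by a polynomial in $N$, $d$, $\sum_i\|y_i\|$ and $1/\varepsilon$.

\begin{lemma}\label{lem:pls}
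$\Crit_K$ and $\Desc_K$ belong to PLS.
\end{lemma}

\begin{proof}
For a small enough step size $s$, the step $P\mapsto\Pi(P-s\grad E_\mu(P))$ decreases $E_\mu$ by at least $\frac s2\|\grad E_\mu(P)\|^2$. As nodes, take the symmetric matrices $X$ on a fine dyadic grid with $\|X^2-X\|\le1/(20d)$ and $|\tr X-K|\le1/4$. They lie in $U$. The potential of $X$ is an accurate approximation of $E_\mu(\Pi(X))$, and its successor is the rounded result of the step from $\Pi(X)$. We start at the rounding of $P_0$, which is arbitrary for $\Crit_K$, and discard all nodes of larger potential. If the successor of $X$ does not improve the potential, then $P=\Pi(X)$ satisfies $\|\grad E_\mu(P)\|\le\varepsilon/4$ and $E(P)\le E(P_0)+\varepsilon/2$.
\end{proof}

\begin{lemma}\label{lem:ppad}
For fixed $K$, the restriction of $\Crit_K$ to instances with even $K(d-K)$ belongs to CLS.
\end{lemma}

\begin{proof}
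By Lemma~\ref{lem:pls} and Theorem~\ref{thm:known}\,ii), it suffices to show membership in PPAD. Let $\Omega$ be block diagonal with blocks $j\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$, $j=1,\ldots,\lfloor d/2\rfloor$, and an additional zero block of size one if $d$ is odd. For $X\in U$ and $P=\Pi(X)$, define
\[
g_0(X):=X-P+\Omega P-P\Omega,\qquad g_1(X):=X-P+\grad E_\mu(P).
\]
Here $X-P$ is normal to $G_{d,K}$ and the remaining terms are tangent. Hence every convex combination of $g_0(X)$ and $g_1(X)$ has norm at least $\dist(X,G_{d,K})$.

1. The operator $H\mapsto\Omega H-H\Omega$ on symmetric matrices is skew-adjoint with eigenvalues in $\mathrm i\ZZ$. Its kernel consists of the matrices which are scalar on each block. Therefore the zero set $\mathcal Z$ of $g_0$ consists of the projections onto sums of blocks of total dimension $K$. Since $K$ is even or $d$ is odd, we have
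\[
1\le|\mathcal Z|=\binom{\lfloor d/2\rfloor}{\lfloor K/2\rfloor}\le d^K .
\]
Every $P$ lies within $\|\Omega P-P\Omega\|$ of a kernel element. Applying $\Pi$ to this element gives $\|g_0(X)\|\ge\min\{1/4,\dist(X,\mathcal Z)/3\}$. At a point of $\mathcal Z$, the derivative of $g_0$ is the identity on the normal space and an invertible skew-adjoint map on the tangent space. Thus its determinant is positive. Using a cutoff, we replace $g_0$ by its linearization in a small ball around each point of $\mathcal Z$. This preserves the lower bound up to a factor two.

2. Interpolate $(X,t)\mapsto(1-t)g_0(X)+tg_1(X)$, $t\in[0,1]$, linearly on a Kuhn triangulation of small enough mesh. The preimage of the lexicographically perturbed value zero consists of paths and cycles, which are oriented by determinant signs and can be traversed by pivot steps in polynomial time \cite{ES}. They stay within distance $1/8$ of $G_{d,K}\times[0,1]$, so paths can end only at $t=0$ or $t=1$. At $t=0$, there is exactly one end for each point of $\mathcal Z$, and we can compute it because $g_0$ is affine there. These ends have the same determinant sign, so that we may take all of them to be sources. Every other end lies at $t=1$ and gives a point where $g_1$, and hence $\grad E_\mu$, is as small as required. The assertion follows from Theorem~\ref{thm:known}\,iii).
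\end{proof}

%----------------------------------------------
\section{Construction of Hard Polynomials}\label{sec:poly}
%----------------------------------------------
We treat two cases in parallel. For \Iter, we work on the cylinder, with an angle $x\in\RR/2\pi\ZZ$ and a variable $q\in\RR$. For KKT, we work in the plane, so that $q\in\RR^2$ and $x$ is absent. A $C^1$ function $F(x,q)$ \emph{encodes} an instance if the following holds with moderate $B\ge1$ and $\gamma$.
\begin{itemize}
\item[H1)] $F$ and $\nabla F$ can be evaluated to any number of digits in polynomial time. We have $|F|\le B(1+\|q\|)^2$ and $\|\nabla_qF\|\le B(1+\|q\|)$. For each moderate $R$, the norm and the Lipschitz constant of $\nabla F$ on $\{\|q\|\le R\}$ have moderate bounds.
\item[H2)] If $|q_i|\ge B$, then $q_i\,\partial_{q_i}F\ge0$.
\item[H3)] Every point with $\|q\|_\infty\le B$ and $\|\nabla F\|\le\gamma$ reveals a solution.
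\end{itemize}

\begin{lemma}\label{lem:cylinder}
Every instance of \Iter\ is encoded by a function on the cylinder.
\end{lemma}

\begin{proof}
Set $S(0):=1$ and call $v$ \emph{active} if $S(v)>v$. A solution is an active $v$ for which $S(v)$ is inactive. Fix a piecewise polynomial $C^2$ function $b\colon\RR\to[0,1]$ with support in $(-\frac12,\frac12)$ and $b=1$ on $[-\frac14,\frac14]$. Define the nonnegative functions
\[
H_{-1}(q):=q^2,\qquad H_v(q):=(1+q^2)\Bigl(1-\sum_{j>v,\ j\text{ active}}b(q-j)\Bigr),\quad v=0,\ldots,M .
\]
Then $H_M=H_{-1}+1$. We define $H(t,q)$ for $t\in[0,M+1]$ by deforming $H_{v-1}$ into $H_v$ during $[v,v+1]$. If $v$ is inactive, both functions agree and $H$ is constant in $t$.

For active $v$, put $w:=S(v)$ and $\Lambda:=8M+5$. In the first half of the interval, let
\[
H(t,q):=H_{v-1}\bigl(w+\lambda(t)(q-w)\bigr),
\]
where $\lambda$ increases from $1$ to $\Lambda$. In the second half, pass by convex combinations from the resulting function to $H_v$. Both stages are parametrized by a rescaled copy of $3s^2-2s^3$, so that $\partial_tH$ vanishes at their ends. Consequently,
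\[
F:=H(t,q)-\frac t{M+1},\qquad x=\frac{2\pi t}{M+1},
\]
is a $C^1$ function on the cylinder. At most one bump is nonzero at any $q$, so H1) holds for large $B\ge M+1$. If $|q|\ge M+1$, then $w+\lambda(q-w)$ has the sign of $q$ and at least its modulus. This gives H2).

Suppose that $t\in[v,v+1]$, where $v$ is not a solution, and that $|q|\le B$. We claim that
\begin{equation}\label{eq:drift}
\partial_tH\le6\Lambda B\,|\partial_qH| .
\end{equation}
This is trivial for inactive $v$. In the first stage, it follows from $\partial_tH=\lambda'(q-w)\partial_qH/\lambda$ and $0\le\lambda'\le3\Lambda$. In the second stage, we show $\partial_tH\le0$, which amounts to
\[
H_v(q)\le H_{v-1}\bigl(w+\Lambda(q-w)\bigr).
\]
As $v$ is not a solution, $w>v$ is active. Hence the left-hand side vanishes if $s:=|q-w|\le\frac14$. Otherwise, the argument on the right has modulus at least $\Lambda s-M\ge s+M+1$. It then lies outside all bumps, and the right-hand side is at least $(|q|+1)^2\ge H_v(q)$.

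By \eqref{eq:drift}, we have $\partial_tF\le6\Lambda B|\partial_qF|-1/(M+1)$, so that $\|\nabla F\|$ has a moderate lower bound. Thus a smaller gradient occurs only in time intervals which belong to solutions. This proves H3).
\end{proof}

\begin{lemma}\label{lem:plane}
Every instance of \textup{KKT} is encoded by a function in the plane.
\end{lemma}

\begin{proof}
We may assume $f(0)=0$. Let $\sigma(s):=\frac12\bigl(1+\frac s{1+|s|}\bigr)$ and $R:=1+2L/\epsilon$. Choose $\kappa>0$ with $3\kappa R\le\sigma'(R)\epsilon/2$ and set
\[
F(q):=f\bigl(\sigma(q_1),\sigma(q_2)\bigr)+\kappa\|q\|^2 .
\]
Then H1) and H2) hold for large $B\ge L/\kappa$. For H3), take $\gamma=\kappa/2$, so that a rational approximation $q$ satisfies $\|\nabla F(q)\|\le\kappa$. Put $\xi_i:=\sigma(q_i)$. If $|q_i|\le R$, then $|\partial_if(\xi)|\le3\kappa R/\sigma'(R)\le\epsilon/2$. If $q_i>R$, then $\partial_if(\xi)<0$ and $1-\xi_i\le1/(2R)$, and we replace $\xi_i$ by $1$. If $q_i<-R$, we likewise replace it by $0$. This changes $\nabla f$ by at most $L/R\le\epsilon/2$ and yields a solution.
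\end{proof}

Next, we remove the Boolean operations. A \emph{bounded circuit} on the torus $(\RR/2\pi\ZZ)^2$ has the inputs $\cos\theta_i$, $\sin\theta_i$ and polynomially many gates. Each gate is a polynomial of degree at most two in the inputs and earlier gates, and all coefficients and gate values have a moderate bound. By induction, the gradients of the gates have a moderate bound, too. Moreover, a small enough perturbation of the coefficients changes the gates in $C^1$ by at most a moderate multiple of its size. Real coefficients may therefore be rounded.

\begin{lemma}\label{lem:circuit}
Let $G$ be a $C^1$ function on the torus such that $G$, $\nabla G$ and the Lipschitz constant of $\nabla G$ are bounded by a moderate $B\ge1$. Suppose that $G$ and $\nabla G$ can be evaluated to any number of digits in polynomial time. For each moderate $\gamma$, we can compute in polynomial time a bounded circuit whose output $\tilde G$ satisfies $\|\nabla\tilde G-\nabla G\|\le\gamma$.
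\end{lemma}

\begin{proof}
The polynomial $h(s)=(3s-s^3)/2$ maps $[-1,1]$ into itself and preserves signs. It satisfies $1-h(s)^2\le(1-s^2)^2$ and $h'(s)=\frac32(1-s^2)$. For its $k$-th iterate, this gives
\begin{equation}\label{eq:sign}
1-h_k(s)^2\le e^{-2^ks^2},\qquad 0\le h_k'(s)\le(3/2)^ke^{-2^{k-1}s^2}.
\end{equation}
Let $M=2^b$. For $\sigma\in\{0,1\}$, divide the circle into arcs with endpoints $(2\ZZ+\sigma)\pi/M$. Call an angle $\vartheta$ \emph{$\sigma$-good} if its distance from these endpoints is at least $1/M$. The binary digits of the number of its arc are given by the signs of $\sin(2^j(\vartheta-\sigma\pi/M))$, $0\le j<b$. These sines are computed by angle doubling, and they have modulus at least $1/(2M)$ at good angles. We apply $(1+h_{k'})/2$ to them. By \eqref{eq:sign}, a polynomially large $k'$ makes the errors of the resulting digits, and their derivatives, smaller than any given moderate number at good angles.

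For $\sigma\in\{0,1\}^2$, let $c$ be the center of the corresponding cell containing $\theta$. From the digits, a Boolean circuit computes within $M^{-2}$ the five coefficients of
\[
G(c)+\sum_{i=1}^2\partial_iG(c)\sin(\theta_i-c_i)
\]
with respect to $1,\cos\theta_i,\sin\theta_i$. We run this circuit on the approximate digits, with $\mathrm{NAND}(s,s')=1-ss'$, so that all its gate values stay in $[0,1]$. This yields a function $G_\sigma$ with $C^1$-norm at most $2^{\mathrm{poly}(n,b)}$. If each $\theta_i$ is $\sigma_i$-good, then
\[
|G_\sigma-G|=O(B/M^2),\qquad\|\nabla G_\sigma-\nabla G\|=O(B/M).
\]
Now use the partition of unity
\[
\omega_\sigma(\theta):=\prod_{i=1}^2\tfrac12\bigl(1-(-1)^{\sigma_i}h_k(\cos M\theta_i)\bigr)
\]
and set $\tilde G:=\sum_\sigma\omega_\sigma G_\sigma$, so that $\tilde G-G=\sum_\sigma\omega_\sigma(G_\sigma-G)$. If some $\theta_i$ is not $\sigma_i$-good, then $(-1)^{\sigma_i}\cos M\theta_i>\frac12$. By \eqref{eq:sign}, both $\omega_\sigma$ and $\|\nabla\omega_\sigma\|$ are then at most $2M(3/2)^ke^{-2^{k-3}}$. For a suitable $k$ with $2^k=\mathrm{poly}(n,b)$, such terms contribute at most $\gamma/2$ to the gradient. The remaining terms contribute $O((3/2)^kB/M)\le B\,\mathrm{poly}(n,b)\,2^{-b}$. This is below $\gamma/2$ for some $b=\mathrm{poly}(n)$.
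\end{proof}

In the last step, the circuit is replaced by a polynomial of constant degree. Its diagonal leading part will allow us to exclude further critical points on the sphere.

\begin{theorem}\label{thm:poly}
From an instance of \Iter\ or \textup{KKT}, we can compute in polynomial time a moderate $\gamma_*$ and a function
\begin{equation}\label{eq:p}
p(x,u)=\sum_{j=1}^mc_ju_j^{10}+p_0(x,u),\qquad u\in\RR^m,\quad c_j>0,
\end{equation}
with rational coefficients, such that every point with $\|\nabla p\|\le\gamma_*$ reveals a solution. Here $p_0$ is a polynomial of degree at most nine in $u$ and a trigonometric polynomial of degree at most four in $x$. For \textup{KKT}, it does not depend on $x$.
\end{theorem}

\begin{proof}
1. Let $F$ encode the instance. Fix a piecewise polynomial $C^2$ cutoff $\chi$ which equals one for $\|q\|_\infty\le1$ and zero for $\|q\|_\infty\ge2$. Consider
\[
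F_1:=\chi(q/R)F+\kappa\sum_iq_i^{10}.
\]
Choose $\kappa$ so that the gradient of the last term is at most $\gamma/2$ for $\|q\|_\infty\le B$. By H1), we can then choose $R\ge B$ so that $\|\nabla_q(\chi(q/R)F)\|\le\kappa\|q\|_\infty^9$ for $\|q\|_\infty\ge R$. Together with H2), this gives $\|\nabla F_1\|\ge9\kappa$ whenever $\|q\|_\infty\ge B$. Hence every point with small enough $\nabla F_1$ reveals a solution.

Under the substitution $q_i=\tan(\theta_i/2)$, the function $\chi(q/R)F$ extends by zero to the torus. Let $\tilde G$ be its approximation from Lemma~\ref{lem:circuit}. Since $|d\theta_i/dq_i|\le2$, we can arrange that every point at which
\[
F_2:=\tilde G+\kappa\sum_iq_i^{10}
\]
has gradient below some moderate $\gamma_2$ reveals a solution.

2. Write the computation of $\tilde G$ as $g_k=\alpha_k/\beta_k$, $k=1,\ldots,s$, with output $g_s$. The \emph{input gates} compute $\cos\theta_i$ and $\sin\theta_i$, so that $\beta_k=1+q_i^2$ and $\alpha_k\in\{1-q_i^2,2q_i\}$. For the other gates, $\beta_k=1$ and $\alpha_k$ has degree at most two in $\cos x,\sin x,g_1,\ldots,g_{k-1}$. Now regard $g$ as a free variable, set $u:=(q,g)$ and define
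\[
w_k:=\eta g_k^5+\beta_kg_k-\alpha_k,\qquad p:=\kappa\sum_iq_i^{10}+g_s+\Lambda\sum_{k=1}^sw_k^2 .
\]
This function has the form \eqref{eq:p}. We first choose $\eta\le1$ small and then $\Lambda\ge1$ large. Consider any point with $\|\nabla p\|\le1$.

3. We bound $g$ independently of $x$, $q$ and $\Lambda$. For an input gate, let $\bar g_k$ be the unique real root of $w_k$. Then $|\bar g_k|\le1$, because $|\alpha_k|\le\beta_k$. Put $\bar g_k:=0$ for the other gates. For an input gate, the derivative of $w_k^2$ in the direction $g-\bar g$ is
\[
2w_k(5\eta g_k^4+\beta_k)(g_k-\bar g_k)\ge10\eta^2g_k^4(g_k^5-\bar g_k^5)(g_k-\bar g_k).
\]
For the other gates, it equals $10\eta^2g_k^{10}$ plus terms of lower degree in $g$ with moderately bounded coefficients. So the derivative of $\sum_kw_k^2$ is at least $10\eta^2\sum_kg_k^{10}-C(1+\|g\|)^9$ for a moderate $C$. On the other hand, it is at most $2\|g-\bar g\|$, since $\|\nabla p\|\le1$. This gives a moderate bound on $\|g\|$.

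4. The matrix $W:=\partial w/\partial g$ is triangular with diagonal entries at least one. By Step~3, $\|W^{-1}\|$ has a moderate bound independent of $x$, $q$ and $\Lambda$. From
\begin{equation}\label{eq:w}
2\Lambda W^\tT w=\nabla_gp-e_s
\end{equation}
we obtain $\|w\|\le\eta$ for large $\Lambda$. The definition of $w_k$ then gives $|g_k|\le|\alpha_k|/\beta_k+\eta$ and $|g_k-\alpha_k/\beta_k|\le\eta(1+|g_k|^5)$. By induction over $k$, the vector $g$ lies within $C_1\eta$ of the exact gate values, provided that $\eta$ is small enough. Here and below, the $C_j$ are moderate and depend only on the circuit.

Let $\nabla'$ be the gradient with respect to $(x,q)$ and $\Gamma:=-W^{-1}\partial w/\partial(x,q)$. By \eqref{eq:w},
\[
\nabla'p=\nabla'\Bigl(\kappa\sum_iq_i^{10}\Bigr)+\Gamma^\tT(e_s-\nabla_gp).
\]
The rows of $\Gamma$ satisfy
\[
(\beta_k+5\eta g_k^4)\,\Gamma_k=\nabla'\alpha_k-g_k\nabla'\beta_k+\sum_{j<k}\partial_{g_j}\alpha_k\,\Gamma_j .
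\]
For $\eta=0$ and exact gate values, this is the chain rule for the circuit. For input gates, we have $\|\nabla'\alpha_k\|,\|\nabla'\beta_k\|\le2\beta_k$. A second induction therefore shows, uniformly in $q$, that $\Gamma$ lies within $C_2\eta$ of the Jacobian of the exact gate values. Consequently, $\|\nabla F_2\|\le C_3(\eta+\|\nabla p\|)$. For small enough $\eta$ and $\gamma_*$, this is below $\gamma_2$ whenever $\|\nabla p\|\le\gamma_*$.
\end{proof}

%----------------------------------------------
\section{Realization by Data Points}\label{sec:data}
%----------------------------------------------
In this section, $K=1$. We start from a polynomial on the sphere whose critical set consists of very flat circles or points. Then we choose data for which $E$ is close to this polynomial and contains a scaled copy of $p$ at \emph{each} component of the critical set.

Let $\FF=\CC$ for \Iter\ and $\FF=\RR$ for KKT. Take a large odd number $\ell\ge2m+1$ and identify $\RR^d$ with $\FF^\ell$, keeping the real inner product. Thus $d$ is even for \Iter\ and odd for KKT. For $k=1,\ldots,\ell$, we use the chart
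\[
a=\frac{e^{\mathrm ix}(e_k+u)}{\sqrt{1+\|u\|^2}},\qquad u\in(\FF e_k)^\perp .
\]
If $\FF=\RR$, the factor $e^{\mathrm ix}$ and all references to $x$ and to frequencies are dropped, and we identify $a$ with $-a$. We denote the real coordinates of $u$ by $u_j$. The $k$-th \emph{tube} is the set $\|u\|\le\frac1{20}$. Each chart, written in real coordinates, extends holomorphically to the set $\mathcal D$ of complex $x,u_j$ with $|\mathrm{Im}\,x|\le\frac12$ and $\|u\|\le\frac1{10}$. On $\mathcal D$ we have $\|a\|\le2$.

Let $X$ be the vector field of the flow on the sphere which multiplies the $l$-th component $a_l\in\FF$ by $e^{ls}$, $s\in\RR$, and then normalizes. We have $\|X\|\le d$. In the $k$-th chart,
\begin{equation}\label{eq:X}
X=\sum_j\lambda_ju_j\partial_{u_j},
\end{equation}
where $\lambda_j=l-k\ne0$ if $u_j$ belongs to the $l$-th component. Finally, define
\[
t_l:=|a_l|^2,\qquad s_j:=\sum_{l>j}t_l,\qquad f(a):=\sum_{j=1}^{\ell-1}\int_0^{s_j}s^5(1-s)^5\,ds .
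\]

\begin{lemma}\label{lem:background}
In each chart, $f=\mathrm{const}+O(\|u\|^{12})$. There is an absolute constant $c>0$ such that $Xf\ge c\|u\|^{12}$ in each tube and $Xf\ge c\,d^{-6}$ outside the tubes.
\end{lemma}

\begin{proof}
In a chart, each $s_j$ is within $\|u\|^2$ of $0$ or $1$, which gives the first claim. Further,
\[
Xs_j=2\sum_{i\le j<l}(l-i)t_it_l\ge2s_j(1-s_j),
\]
and hence $Xf\ge2\sum_j(s_j(1-s_j))^6$. For every $k$, we have $s_{k-1}(1-s_{k-1})+s_k(1-s_k)\ge t_k(1-t_k)$, so that $Xf\ge(t_k(1-t_k)/2)^6$. In the $k$-th tube, insert $t_k=(1+\|u\|^2)^{-1}$. Outside the tubes, use the largest $t_k$, which satisfies $t_k\ge1/d$ and $1-t_k\ge1/401$.
\end{proof}

Let $\mathcal P$ be the space of even polynomials of degree at most $52$ on the sphere, with the supremum norm. A \emph{jet} is a tuple $J=(J_1,\ldots,J_\ell)$, where $J_k$ is a polynomial of degree at most $11$ in $u$ whose coefficients are trigonometric polynomials of degree at most four in $2x$. Its norm is the largest modulus of a coefficient. For an even function which is holomorphic on $\mathcal D$ in every chart, let $\cJ$ denote the truncation of its Taylor--Fourier series to a jet. By Cauchy's estimates, $\cJ$ has norm $d^{O(1)}$ with respect to the supremum norm on $\mathcal D$. The \emph{frequencies} of a function refer to the rotations $a\mapsto e^{\mathrm i\theta}a$, that is, to the variable $x$ in any chart.

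\begin{lemma}\label{lem:jets}
There is an explicit linear map $\cI$ from jets to $\mathcal P$ of norm $d^{O(1)}$ such that $\cJ\cI J=J$ and all frequencies of $\cI J$ have modulus at most eight.
\end{lemma}

\begin{proof}
In the $k$-th chart, we have $e_k+u=\bar a_ka/t_k$ and $e^{2\mathrm ix}=a_k^2/t_k$. Hence $t_k^{15}J_k$ is a form of degree $30$ in the real coordinates of $a$. Let $\psi$ be the polynomial of degree at most $26$ with $\psi(t)=O(t^{21})$ at $0$ and $\psi(t)=1+O((1-t)^6)$ at $1$. Then $\psi(t_k)J_k\in\mathcal P$. It equals $J_k+O(\|u\|^{12})$ in the $k$-th chart and is $O(t_k^6)=O(\|u\|^{12})$ in the other charts. Set $\cI J:=\sum_k\psi(t_k)J_k$. The norm bound holds because there are $d^{O(1)}$ bounded terms. The claim on frequencies holds because $u$ and $t_k$ are invariant under the rotations.
\end{proof}

To represent polynomials by sums of distances, we need a cubature rule whose nodes avoid the tubes. Fix an even constant $T\ge52$.

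\begin{lemma}\label{lem:design}
In time polynomial in $d$, we can construct unit vectors $v_i\in\RR^d$ and weights $\mu_i>0$ such that $\|v_i\|_\infty\le C_Td^{-1/2}$ and $\sum_i\mu_iQ(v_i)$ is the spherical mean of $Q$ for all even polynomials $Q$ of degree at most $T':=T+52$.
\end{lemma}

\begin{proof}
The vector of the first $T'$ moments of the standard normal distribution is rational and lies in the interior of the convex hull of the curve $(s,s^2,\ldots,s^{T'})$. It is therefore a rational convex combination of points of the curve with nonzero rational parameters. In other words, the uniform distribution on a fixed finite multiset of nonzero rationals has these moments. Take a sample space of polynomial size for $d$ such variables which are $T'$-wise independent. It is obtained in the usual way from polynomials over finite fields \cite{ABI}, separately for each prime factor of the size of the multiset. Its points $g_i\in\RR^d$ reproduce all Gaussian moments of degree at most $T'$. Put $v_i:=g_i/\|g_i\|$ and $\mu_i:=\|g_i\|^{T'}/\sum_j\|g_j\|^{T'}$. This rule is exact for forms of degree $T'$, and on the sphere every even polynomial of lower degree equals such a form. The bound on $v_i$ holds because all entries of $g_i$ come from a fixed finite set of nonzero numbers.
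\end{proof}

If $\FF=\CC$, we replace the rule by the average of its $L$ images under the powers of $e^{2\pi\mathrm i/L}$. The even number $L$ is chosen later. The exactness and the bound on the nodes are preserved, uniformly in $L$.

From now on, exponents $O(1)$ are independent of $T$, and we call a quantity \emph{small} if it is bounded by $C_Td^{O(1)-T/2}$, uniformly in $L$. We will need finitely many small quantities to be below fixed negative powers of $d$. This is achieved by fixing $T$ large and then taking $d$ above a constant.

Write $\sqrt{1-s^2}=\tau(s)+\varrho(s)$, where $\tau$ is the Taylor polynomial of degree $T$. With the normalized surface measure, define
\[
\cK\omega(a):=\int_{S^{d-1}}\tau(\langle v,a\rangle)\,\omega(v)\,dv,\qquad\omega\in\mathcal P .
\]

\begin{lemma}\label{lem:operator}
The operator $\cK$ is invertible on $\mathcal P$ with $\|\cK^{-1}\|\le d^{O(1)}$. For $Q\in\mathcal P$ and $m_i:=\mu_i(\cK^{-1}Q)(v_i)$, we have
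\begin{equation}\label{eq:repr}
\sum_im_i\sqrt{1-\langle v_i,a\rangle^2}=Q(a)+\cR Q(a),\qquad\cR Q(a):=\sum_im_i\,\varrho(\langle v_i,a\rangle).
\end{equation}
If $\|Q\|\le d^{O(1)}$, then $\sum_i|m_i|\,|\langle v_i,a\rangle|^T$ is small for all $a\in\CC^d$ with $\|a\|\le2$. In every chart, $|\langle v_i,a\rangle|\le\frac14$ on $\mathcal D$, and $\cR Q$ is holomorphic and small there.
\end{lemma}

\begin{proof}
By the Funk--Hecke formula \cite{DX}, the kernel $\langle v,a\rangle^j$ acts by a scalar on the spherical harmonics of degree $k$. This scalar is nonnegative, since the kernel is positive semidefinite. It vanishes for $j<k$ and equals $k!/(d(d+2)\cdots(d+2k-2))$ for $j=k$. The coefficients of $s^2,s^4,\ldots,s^T$ in $\tau$ are all negative. Hence the eigenvalue of $\cK$ in even degree $2\le k\le52$ has modulus at least $c\,d^{-k}$, with an absolute $c>0$. On constants, the eigenvalue lies in $[1-1/d,1]$, because $1-s^2\le\tau(s)\le1$. The supremum norm and the $L_2$-norm on the rotation invariant space $\mathcal P$ differ by a factor of at most $\sqrt{\dim\mathcal P}$. This proves the bound on $\cK^{-1}$.

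Exactness of the cubature gives $\sum_im_i\tau(\langle v_i,a\rangle)=Q(a)$, which is \eqref{eq:repr}. Applied to the real and imaginary parts of $a$, it also gives $\sum_i\mu_i|\langle v_i,a\rangle|^T\le C_Td^{-T/2}$. On $\mathcal D$, we have $|\langle v_i,a\rangle|\le0.17+C_Td^{-1/2}\le\frac14$. Finally, $|\varrho(s)|\le|s|^T$ for complex $|s|<1$.
\end{proof}

Now we can prove the main result.

\begin{theorem}\label{thm:main}
The problem $\Crit_1$ is PLS-complete when restricted to even $d$, and CLS-complete when restricted to odd $d$. In both cases, hardness holds for instances in which every $\varepsilon$-critical line forms an angle of at least $60^\circ$ with every data point.
\end{theorem}

\begin{proof}
Membership follows from Lemmas~\ref{lem:pls} and~\ref{lem:ppad}. For hardness, take $p$ and $\gamma_*$ from Theorem~\ref{thm:poly}. After $T$ and $d$, we choose a scale $\delta$, then $L$, and then $\varepsilon$.

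1. \emph{The data.} Since $\ell\ge2m+1$, in the $k$-th chart at least $m$ of the numbers $\lambda_j$ in \eqref{eq:X} have a common sign $\sigma_k$. Collect $m$ corresponding coordinates in $u'$ and set
\[
p_k(x,u):=\sigma_k\,p(2x,u')+\sum_{u_j\text{ not in }u'}\sgn(\lambda_j)\,u_j^{10},\qquad J_k(x,u):=\delta^{11}p_k(x,u/\delta).
\]
By \eqref{eq:p} and \eqref{eq:X}, the part of degree ten of $Xp_k$ is a positive combination of all $u_j^{10}$. Hence there is a moderate $R\ge1$, independent of $\delta$, with $Xp_k\ge1$ for $\|u\|\ge R$. As $X$ commutes with scaling,
\begin{equation}\label{eq:XJ}
XJ_k\ge\delta^{11}\qquad\text{for }\|u\|\ge R\delta .
\end{equation}
Every coefficient of $J=(J_k)_k$ contains a factor $\delta$, so we can make $J$ small.

Let $Q_0:=d^{c_0}+f$, where the absolute constant $c_0$ is so large that $\cK^{-1}Q_0\ge2$. By Lemmas~\ref{lem:jets} and~\ref{lem:operator}, the operator $\cJ\cR\cI$ has small norm. Therefore the linear system
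\begin{equation}\label{eq:system}
\xi+\cJ\cR\cI\xi=J-\cJ\cR Q_0
\end{equation}
has a unique solution, and this jet $\xi$ is small. For $Q:=Q_0+\cI\xi$, we get $\cK^{-1}Q\ge1$. Thus the numbers $m_i$ in Lemma~\ref{lem:operator} are positive, and we define
\[
y_i:=m_iv_i .
\]
By \eqref{eq:repr}, the objective function of these data is $E=Q+\cR Q$.

2. \emph{The objective in a tube.} The function $\Delta:=E-Q_0=\cI\xi+\cR Q$ is small on $\mathcal D$, and \eqref{eq:system} says that $\cJ\Delta=J$. The frequencies of $Q$ have modulus at most eight, and $\cR$ commutes with the rotation by $2\pi/L$. So each frequency of the even function $\Delta$ is even and has modulus at most eight or at least $L-8$. In the $k$-th chart, we may therefore write
\begin{equation}\label{eq:local}
E=d^{c_0}+f+J_k+\Delta_1+\Delta_2 .
\end{equation}
Here $\Delta_1$ is the Taylor remainder of $\Delta$ after degree $11$ in $u$, and $\Delta_2$ consists of the high frequencies of the Taylor polynomial. For $\FF=\RR$, we have $\Delta_2=0$. In the tube, Cauchy's estimates give, with a small $\vartheta$,
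\begin{equation}\label{eq:cauchy}
\|\nabla_u\Delta_1\|\le\vartheta\|u\|^{11},\qquad|\partial_x\Delta_1|\le\vartheta\|u\|^{12},\qquad\|\nabla\Delta_2\|\le e^{-L/4}.
\end{equation}

3. \emph{Critical lines lie in the tubes.} Let $a$ be $\varepsilon$-critical, so that the vectors $\zeta_i:=-\langle y_i,a\rangle P^\perp z_i$ satisfy $\|\sum_i\zeta_i\|\le\varepsilon$. If $|\langle v_i,a\rangle|\le\frac12$, then $\|r_i\|\ge m_i/2$. By P1), the vector $\zeta_i$ is then within $2\sqrt{m_i\varepsilon}$ of the spherical gradient of the $i$-th summand of $E$. Consequently,
\[
\bigl\|\zeta_i-m_i\grad\tau(\langle v_i,a\rangle)\bigr\|\le C_Tm_i|\langle v_i,a\rangle|^T+2\sqrt{m_i\varepsilon}.
\]
The same bound holds if $|\langle v_i,a\rangle|>\frac12$, which includes anchor points, because the left-hand side is always at most $C_Tm_i$. Set $\varepsilon':=\varepsilon+2\sum_i\sqrt{m_i\varepsilon}$. Summing over $i$ and using Lemma~\ref{lem:operator}, we see that $\|\grad Q(a)\|$ is at most $\varepsilon'$ plus a small quantity. The same is true for $\|\grad f(a)\|$, since $\xi$ is small. By Lemma~\ref{lem:background}, the point $a$ lies in a tube, say the $k$-th one. There $|\langle v_i,a\rangle|\le\frac14$ for all $i$, and hence
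\begin{equation}\label{eq:smallgrad}
\|\grad E(a)\|\le\varepsilon'.
\end{equation}

4. \emph{Critical lines reveal solutions.} Lemma~\ref{lem:background} and \eqref{eq:cauchy} imply $X(f+\Delta_1)\ge(c-d\vartheta)\|u\|^{12}\ge0$ in the tube. If $\|u\|\ge R\delta$, then \eqref{eq:XJ} and \eqref{eq:local} give
\[
d\,\varepsilon'\ge XE(a)\ge\delta^{11}-d\,e^{-L/4}.
\]
This is impossible for large enough $L$ and small enough $\varepsilon$. Hence $\hat u:=u/\delta$ satisfies $\|\hat u\|\le R$. Now divide \eqref{eq:local} by $\delta^{11}$ and differentiate with respect to $(x,\hat u)$. The function $f$ is constant up to order $11$ and bounded by $d^{O(1)}$ on $\mathcal D$. So \eqref{eq:cauchy} and \eqref{eq:smallgrad} yield
\[
\|\nabla p_k(x,\hat u)\|\le d^{O(1)}R^{12}\delta+\delta^{-11}\bigl(e^{-L/4}+2\varepsilon'\bigr).
\]
We choose $\delta$ so that the first term is at most $\gamma_*/2$. Then a suitable $L=\mathrm{poly}(n)$ and a moderate $\varepsilon$ make the second term at most $\gamma_*/2$. By Theorem~\ref{thm:poly}, the point $(2x,\hat u')$, which we can compute from $aa^\tT$, reveals a solution.

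5. \emph{Running time.} There are polynomially many data points. The operator $\cK$ and the system \eqref{eq:system} have polynomial size and polynomially bounded inverses. Their entries can be computed to any number of digits in polynomial time. For the Fourier coefficients, the trapezoidal rule does this, since the integrands are holomorphic in a fixed strip. Finally, we round the $y_i$ and ask for an $\varepsilon/2$-critical point. By P2), it is $\varepsilon$-critical for the exact data. The bound $|\langle v_i,a\rangle|\le\frac14$ from Step~3 gives the statement on angles.
\end{proof}

%----------------------------------------------
\section{Investigation of Descent Methods}\label{sec:descent}
%----------------------------------------------
The path following in Lemma~\ref{lem:ppad} may end at a maximizer. In contrast, the iteration analyzed in \cite{NNSS} decreases $E$, so that a critical limit solves the stronger problem $\Desc_K$. For this problem, the dependence on parity disappears.

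\begin{theorem}\label{thm:descent}
For every fixed $K\ge1$, the problem $\Desc_K$ is PLS-complete, both when restricted to even $d$ and when restricted to odd $d$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:pls}. Take an instance of $\Crit_1$ in even dimension with nonzero data $y_i$, and let $a_0:=y_1/\|y_1\|$.

1. If the parity has to be changed, append a zero coordinate to all data. Let $a$ be an $\varepsilon$-critical unit vector in the larger space with $E(a)\le E(a_0)+\|y_1\|/2$, and let $h$ be its last coordinate. Suppose that $|h|\ge\delta$ for a given moderate $\delta$. Then $\|r_i\|\ge\delta\|y_i\|$ for all $i$. By P1), the gradient $-\sum_i\langle y_i,a\rangle r_i/\|r_i\|$ can be made smaller than any moderate number by the choice of $\varepsilon$. However, its last coordinate has modulus
\[
|h|\sum_i\frac{\|y_i\|^2-\|r_i\|^2}{\|r_i\|}\ge\delta\sum_i\bigl(\|y_i\|-\|r_i\|\bigr)\ge\frac{\delta\|y_1\|}2 ,
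\]
where we used $E(a_0)\le\sum_{i\ge2}\|y_i\|$. Hence $|h|<\delta$. We delete the last coordinate of $a$ and of the $z_i$ and normalize $a$. By P2), this solves the original instance if $\delta$ and $\varepsilon$ are small enough.

2. Append $K-1$ further coordinates, with unit vectors $b_1,\ldots,b_{K-1}$, and add the data points $\Lambda b_j$. Let $P_0$ project onto the span of $a_0$ and the $b_j$. Then $E(P_0)=E(a_0)$ does not depend on $\Lambda$, and every solution $P$ of $\Desc_K$ satisfies $\|P^\perp b_j\|\le(E(a_0)+\varepsilon)/\Lambda$. The range of $P$ contains a unit vector $a$ orthogonal to all $b_j$. The projection $P'$ onto the span of $a$ and the $b_j$ satisfies
\[
\|P-P'\|^2=2\sum_j\|P^\perp b_j\|^2 ,
\]
which is below any given moderate number for large $\Lambda$. If we apply the matrix in \eqref{eq:crit} to $a$, the added data points drop out, and we obtain $\|P^\perp\sum_i\langle y_i,a\rangle z_i\|\le\varepsilon$. Now replace $P$ by $P'$ and delete the last $K-1$ coordinates of $a$ and of the $z_i$. For the data $y_i$, this shows that $a$ is $\varepsilon'$-critical with $E(a)\le E(a_0)+\varepsilon'$, where $\varepsilon'=\varepsilon+O(\|P-P'\|\sum_i\|y_i\|)$. Together with Step~1, we obtain a solution of the original instance. The assertion follows from Theorem~\ref{thm:main}.
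\end{proof}

\begin{remark}
The hardness results concern high accuracy in growing dimension. The descent in Lemma~\ref{lem:pls} needs a number of steps polynomial in $N$, $d$, $\sum_i\|y_i\|$ and $1/\varepsilon$, so the binary encoding of the input is essential. For $K\ge2$, we have proved hardness only of $\Desc_K$. It remains open whether $\Crit_K$ is PLS-hard for odd $K(d-K)$ and CLS-hard for even $K(d-K)$, as it is for $K=1$.
\end{remark}

\end{document}
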